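# The Error Floor of Policy Optimization with Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent with lookahead ($h$-PMD) improves a policy using estimates of its $h$-step lookahead action values. If these estimates have error $b$, the best known bound on the final suboptimality is $2b/((1-\gamma)(1-\gamma^h))$, which decreases with $h$. We ask how well *any* algorithm can do with such estimates, using a number of queries independent of the number of states. With $A$ actions, we show that the answer is

$$\frac{b}{1-\gamma^h}\,\min\Big\{\frac1{1-\gamma},\ A^{h(h-1)/2}\Big\},$$

up to factors depending only on $h$. The upper bound uses a new algorithm whose error, for fixed $A$ and $h$, is linear in the effective horizon instead of quadratic. The lower bound holds against exponentially many queries to history-dependent policies. As $A\to\infty$, it shows that $h$-PMD is optimal, constant included, for every $h\ge2$, although it is suboptimal by a horizon factor for $h=1$. For fixed $A$, the worst depth is of order $\sqrt{\log(1/(1-\gamma))}$.

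## 1 Introduction

Protopapas and Barakat [1] introduced $h$-PMD, which replaces the action values in policy mirror descent by lookahead values $Q_h^\pi$. These are the returns obtained by taking one action, planning optimally for $h-1$ steps, and then following $\pi$. Their inexact analysis assumes only a critic that returns $Q_h^\pi$ within $b$ in the maximum norm. Its asymptotic error falls from $2b/(1-\gamma)^2$ at $h=1$ towards $2b/(1-\gamma)$ as $h$ grows. This suggests that lookahead makes policy optimization more tolerant of estimation error.

At $h=1$, however, the quadratic dependence on the horizon is avoidable. Non-stationary policies [2, 3] and confident policy updates [4] achieve $O(b/(1-\gamma))$ with the same critic. This raises a question about the lookahead values themselves: **how good a policy can be extracted from them, by any method?**

We answer it as follows.

- We give an algorithm with asymptotic error at most $4h^{h+1}A^{\binom h2}b/(1-\gamma^h)$. For fixed $A$ and $h$, this improves on $h$-PMD by a horizon factor (Section 4).
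- We prove a matching lower bound for all algorithms. In particular, the exponent $\binom h2$ is correct. With many actions, no algorithm improves on the bound of [1] at any depth $h\ge2$ (Section 5).
- We deduce that the optimal error is not monotone in the depth. At equal accuracy, a lookahead critic can be worse than an ordinary one by a horizon factor (Section 6).

## 2 Preliminaries

**MDPs and policies.** An MDP has a finite state set $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards $r(s,a)\in[0,1]$, transition kernel $P$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A policy $\sigma$ chooses actions from the history of states and actions and from private randomness. Its value is $V^\sigma$, and $V^\star$ is the optimal value.

For a decision rule $\mu:\mathcal S\to\Delta(\mathcal A)$, the policy $\mu\cdot\sigma$ uses $\mu$ once and then starts $\sigma$. The mixture $q\sigma+(1-q)\tau$ selects one of two policies by an initial coin toss. Its value is $qV^\sigma+(1-q)V^\tau$.

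**Bellman operators.** Inequalities and maxima of vectors are entrywise, and scalars stand for constant vectors. Let

$$JV=r+\gamma PV,\qquad (MQ)(s)=\max_aQ(s,a),\qquad \mathcal T=MJ.$$

These maps and their compositions are monotone and convex, and $J(V+c)=JV+\gamma c$. The lookahead action value is

$$Q_h^\sigma=J\mathcal T^{h-1}V^\sigma .$$

**Critics and the error floor.** A *$b$-critic* maps each policy $\sigma$ to a table within $b$ of $Q_h^\sigma$ in $\|\cdot\|_\infty$. An algorithm knows $\mathcal S,\mathcal A,\gamma,h,b$ and learns about $r$ and $P$ only through the critic. It may randomize, makes at most $K$ adaptive queries, and outputs a policy $\hat\sigma$. The *error floor* is

$$\mathcal E_h=\inf_{K}\ \inf_{\text{algorithms}}\ \sup_{\text{MDPs},\ b\text{-critics}}\ \mathbb E\,\|V^\star-V^{\hat\sigma}\|_\infty .$$

The supremum ranges over all finite state sets, with $A,\gamma,b$ fixed. We assume $0<b\le(1-\gamma)/5$, which keeps the rewards of our examples in $[0,1]$.

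## 3 Background on Inexact Policy Improvement

### 3.1 Known Guarantees

We use the following standard fact.

**Lemma 3.1.** *Suppose that $Q\le JMQ$ and that the stationary policy $\pi$ is greedy for a table within $b$ of $Q$. Then $V^\pi\ge MQ-2bH$.*

*Proof.* We have $(JMQ)(s,\pi(s))\ge Q(s,\pi(s))\ge MQ(s)-2b$. Iterate the Bellman operator of $\pi$. ∎

For stationary $\pi$, the table $Q_h^\pi$ satisfies the hypothesis. A greedy step therefore gives $V^{\pi'}\ge\mathcal T^hV^\pi-2bH$, and hence

$$\mathcal E_h\le\frac{2b}{(1-\gamma)(1-\gamma^h)}.\tag{1}$$

Theorem 5.3 of [1] obtains the same asymptotic error for $h$-PMD with suitable step sizes.

For $h=1$, one can instead prepend the greedy rule to the current policy, as in [2, 3]. Then $V_{k+1}\ge\mathcal TV_k-2b$, so

$$\mathcal E_1\le 2bH.\tag{2}$$

### 3.2 How Lookahead Hides an Advantage

Let $h\ge2$ and consider a state $x$ with two actions. *Waiting* pays nothing and stays at $x$. *Collecting* pays $\delta$ and returns to $x$ through $h-1$ rewardless states. For the policy $\pi$ that always waits, collecting has advantage $\delta$, but

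$$Q_h^\pi(x,\text{collect})=\delta,\qquad Q_h^\pi(x,\text{wait})=\gamma\delta .$$

The planner assumes that an agent who waits now will collect at the next step.

If $\delta<2bH$, the critic may report a tie at $x$. By continuity, it may also do so for a policy that collects with small positive probability. From such a policy, $h$-PMD never changes its distribution at $x$, whatever its mirror map and step sizes. Its loss can be made arbitrarily close to $\delta/(1-\gamma^h)$. Thus (1) is tight for $h$-PMD already with two actions.

Randomizing between the tied actions would solve this example. We next determine how far that remedy goes.

## 4 Policy Optimization with Widening Exploration

In this section $h\ge2$ and $n=h-1$.

### 4.1 The Algorithm

Each round prepends a block of $n$ steps to the current policy. Within a block, the policy randomizes over actions within a growing tolerance of the best estimate. At a random time it becomes greedy for the rest of the block. The tolerances and continuation probabilities are

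$$\theta_t=2b\,h^{t+2}A^{t(t+1)/2}\quad(0\le t\le n),\qquad q_t=\frac1{hA^t}\quad(0\le t<n).$$

**Algorithm 1.** Choose a stationary policy $\pi_0$ and set $\sigma_t=\tau_t=\pi_0$ for $0\le t\le n$. In each round:

1. For $0\le t<n$, query $\sigma_{t+1}$ and $\tau_{t+1}$. Let $\hat Q_t$ be the maximum of the two answers.
2. Let $\nu_t$ be greedy for $\hat Q_t$, and let $\mu_t(\cdot|s)$ be uniform on
$$C_t(s)=\{a:\hat Q_t(s,a)\ge M\hat Q_t(s)-\theta_t-2b\}.$$
3. Set $\sigma'_n=\tau'_n=\sigma_0$. For $t=n-1,\dots,0$, set
$$\tau'_t=\nu_t\cdot\tau'_{t+1},\qquad \sigma'_t=q_t\,(\mu_t\cdot\sigma'_{t+1})+(1-q_t)\,\tau'_t .$$
4. Replace every $\sigma_t,\tau_t$ by $\sigma'_t,\tau'_t$.

### 4.2 Convergence Analysis

**Theorem 4.1 (Upper bound).** *After $k$ rounds with any $b$-critic,*

$$\|V^\star-V^{\sigma_0}\|_\infty\le\frac{(k+1)\gamma^{(h-1)k}}{1-\gamma}+\frac{4h^{h+1}A^{\binom h2}\,b}{1-\gamma^h}.$$

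*The same bound, increased by $2bH$, holds for any stationary deterministic policy that is greedy for the maximum of all answers received in the first $k+2$ rounds.*

The proof is in Appendix A. We comment on three points.

- **Cost.** A round uses $2(h-1)$ queries. The queried policies are non-stationary. The Monte Carlo critic of [1] applies to them, since it uses the policy only through rollouts.
- **Mechanism.** If the planner's actions lie in the sets $C_t$, randomization has a chance of executing its plan. If one lies outside, the critic must see an alternative that is better by $\theta_t$, and this surplus pays for exploration.
- **The exponent.** A surplus at step $t$ may be reached only after $t$ correct guesses. It must therefore exceed the previous tolerance by a factor of about $A^t$. These factors multiply to $A^{\binom h2}$.

## 5 Lower Bounds for Arbitrary Algorithms

### 5.1 A Lock with Rising Stakes

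Our hard instance hides the reward of Section 3.2 behind a combination lock. The actions form two groups of at least $B=\lfloor A/2\rfloor$ actions each. One group *restarts* the attempt, and the other *raises* it to the next stage. An attempt is *live* if all its guesses were correct, and *dead* otherwise. The critic's answers reveal neither the correct actions nor whether the attempt is live.

At stage $t$, restarting a live attempt earns a stake $w_t$, while raising a dead attempt costs $w_t$. An uninformed attempt is live at stage $t+1$ with probability at most $B^{-(t+1)}$. The stakes can therefore grow by the factor $B^{t+1}$ without making a raise profitable. We use many randomly relabeled copies of the lock, so that a policy cannot guess correctly in most of them.

### 5.2 The Lower Bound

**Theorem 5.1 (Lower bound).**

*(i) For all $h\ge1$ and $A\ge2$, we have $\mathcal E_h\ge2b(1-1/A)H$.*

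*(ii) For $h\ge2$, $A\ge8$ and $B=\lfloor A/2\rfloor$,*
$$\mathcal E_h\ge\Big(1-\frac3B\Big)^2\frac{2b}{(1-\gamma^h)\big(1-\gamma+2B^{-\binom h2}\big)}.$$

*(iii) For all $h\ge1$ and $A\ge2$, with $k=\lfloor h/4\rfloor$,*
$$\mathcal E_h\ge\frac{b}{96(1-\gamma^h)}\min\big\{H,\,8^{\binom k2}\big\}.$$

*Beating any of these bounds by a fixed margin on all MDPs with at most $S$ states requires $e^{\Omega(S)}$ queries, with the other parameters held fixed.*

The proof is in Appendix B. Some limit on the number of queries is necessary. Querying all $A^S$ deterministic stationary policies and taking the maximum gives $Q^\star$ within $b$. Lemma 3.1 then gives error $2bH$.

## 6 The Error Floor as a Function of Depth

**Theorem 6.1 (Error floor).**

*(a) For all $h\ge1$ and $A\ge2$,*
$$\mathcal E_h=\Theta_h\Big(\frac b{1-\gamma^h}\min\big\{H,\,A^{\binom h2}\big\}\Big),$$
*where the implied constants depend only on $h$.*

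*(b) As $A\to\infty$,*
$$\mathcal E_1\to\frac{2b}{1-\gamma},\qquad \mathcal E_h\to\frac{2b}{(1-\gamma)(1-\gamma^h)}\quad\text{for every }h\ge2 .$$

*(c) Fix $A\ge2$ and let $\gamma\to1$. Then $\max_h\mathcal E_h=\Theta\big(bH^2/\sqrt{\log H}\big)$, and every maximizing depth is $\Theta(\sqrt{\log H})$.*

The proof is in Appendix C. For example, the floors at depths $1$, $2$ and $3$ have orders

$$bH,\qquad bH\min\{H,A\},\qquad bH\min\{H,A^3\}.$$

For $h\ge H$, the floor is again of order $bH$.

These comparisons hold the accuracy $b$ fixed and concern algorithms that see only the lookahead values. A planner with a simulator can also estimate $Q_1^\sigma$. Part (b) shows that discarding this estimate can cost a horizon factor.

## 7 Related Work

**Error propagation without lookahead.** The quadratic horizon dependence of approximate policy iteration is tight for that algorithm [5, Example 6.4]. Bagnell et al. [2] and Scherrer and Lesner [3] avoid it with non-stationary policies, and Algorithm 1 borrows their backward construction. Weisz et al. [4] achieve $5bH$ with stationary queries and prove a related lower bound for planning with linear features. The separation between depths one and two therefore also holds when all queries must be stationary.

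**Multi-step greedy improvement.** Efroni et al. analyzed $h$-step policy iteration [6] and showed that soft multi-step updates need not improve the policy [7]. Error bounds with denominator $(1-\gamma)(1-\gamma^h)$ appear in [1, 8, 9]. These are upper bounds for particular algorithms. We know of no earlier lower bound for all algorithms using a lookahead critic, nor of a bound linear in $H$ for such a critic at fixed depth $h\ge2$.

**Techniques.** Acting greedily on a maximum of tables is generalized policy improvement [10]. Exploration of random duration is used by Dabney et al. [11] for a different purpose. Combination locks are standard in reinforcement learning lower bounds. Hiding a solution among relabeled copies follows the symmetry-gap method of Vondrák [12].

## 8 Conclusion

We determined the error floor of a lookahead critic at every fixed depth, and its exact value in the limit of many actions. For $h\ge2$, $h$-PMD has the optimal order of error when $A^{\binom h2}$ is at least the horizon. When $A^{\binom h2}$ is much smaller than the horizon, widening exploration does better.

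Two questions remain open. The constants in Theorem 6.1(a) differ by a factor $2^{O(h^2)}$. We also do not know whether stationary queries alone can achieve the bound of Theorem 4.1.

## References

[1] K. Protopapas and A. Barakat. Policy mirror descent with lookahead. NeurIPS, 2024. arXiv:2403.14156.

[2] J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. NIPS, 2003.

[3] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NIPS, 2012. arXiv:1211.6898.

[4] G. Weisz, A. György, T. Kozuno and Cs. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022. arXiv:2210.15755.

[5] D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[6] Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one step greedy approach in reinforcement learning. ICML, 2018. arXiv:1802.03654.

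[7] Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. NeurIPS, 2018. arXiv:1805.07956.

[8] Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. How to combine tree-search methods in reinforcement learning. AAAI, 2019. arXiv:1809.01843.

[9] A. Winnicki, J. Lubars, M. Livesay and R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419.

[10] A. Barreto et al. Successor features for transfer in reinforcement learning. NIPS, 2017.

[11] W. Dabney, G. Ostrovski and A. Barreto. Temporally-extended $\epsilon$-greedy exploration. ICLR, 2021.

[12] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

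## A Proofs for Section 4: The Upper Bound

### A.1 Auxiliary Lemmas

At the start of every round, $\sigma_n=\tau_n$. Moreover, for $t<n$ and each $V\in\{V^{\sigma_t},V^{\tau_t}\}$, there is $\lambda\in[0,1]$ with

$$V\le\lambda\,\mathcal TV^{\sigma_{t+1}}+(1-\lambda)\,\mathcal TV^{\tau_{t+1}}.\tag{3}$$

Initially this is the inequality $V^{\pi_0}\le\mathcal TV^{\pi_0}$. Later it follows from Step 3 of the algorithm.

Fix a round. For $t<n$, let $Q_t=\max\{Q_h^{\sigma_{t+1}},Q_h^{\tau_{t+1}}\}$ and $Z_t=MQ_t$. Thus $\|\hat Q_t-Q_t\|_\infty\le b$. Also put $Z_n=\mathcal T^nV^{\sigma_n}$, and $U_t=\mathcal T^{n-t}V^{\sigma_0}$ for $0\le t\le n$.

**Lemma A.1.** *For $t<n$, we have $JU_{t+1}\le Q_t\le JZ_{t+1}$. In particular, $U_t\le Z_t$.*

*Proof.* Let $F_{t,j}=\max\{J\mathcal T^jV^{\sigma_t},J\mathcal T^jV^{\tau_t}\}$, so that $Q_t=F_{t+1,n}$. By (3), monotonicity and convexity, $F_{t,j}\le F_{t+1,j+1}$ for $t<n$. Hence

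$$JU_{t+1}\le F_{0,n-t-1}\le F_{t+1,n}=Q_t.$$

For $t\le n-2$, we have $Q_t\le F_{t+2,n+1}\le JMF_{t+2,n}=JZ_{t+1}$. Finally, $Q_{n-1}=JZ_n$ because $\sigma_n=\tau_n$. ∎

The next lemma shows that a shortfall of $\theta_n$ relative to the planner does not accumulate across rounds.

**Lemma A.2.** *If $V^{\sigma_0}\ge\mathcal T^nV^{\sigma_n}-\theta_n-\Delta$ with $\Delta\ge0$, then*
$$V^{\sigma'_0}\ge\mathcal T^nV^{\sigma'_n}-\theta_n-\gamma^n\Delta .$$

*Proof.* Define

$$D_t=\theta_n+\gamma^{n-t}\Delta+2b(n-t),\qquad c_n=0,\qquad c_t=q_t(\theta_t+2b+c_{t+1}).$$

We prove by downward induction on $t$ that

$$\text{(a) } V^{\tau'_t}\ge Z_t-D_t,\qquad\text{(b) } V^{\sigma'_t}\ge Z_t-D_t-c_t,\qquad\text{(c) } V^{\sigma'_t}\ge U_t-D_t-c_t+\theta_t .$$

At $t=n$, (a) and (b) are the hypothesis, and (c) follows from $\Delta\ge0$.

Let $t<n$. For every $y\ge-\theta_n$ we have $\gamma(D_{t+1}+y)\le D_t-2b+y$. Apply $J$ to the three inequalities at $t+1$ and use Lemma A.1. This gives

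$$JV^{\tau'_{t+1}}\ge Q_t-D_t+2b,\tag{4}$$
$$JV^{\sigma'_{t+1}}\ge Q_t-D_t+2b-c_{t+1},\tag{5}$$
$$JV^{\sigma'_{t+1}}\ge JU_{t+1}-D_t+2b-c_{t+1}+\theta_{t+1}.\tag{6}$$

Fix a state $s$. The greedy action satisfies $Q_t(s,a)\ge Z_t(s)-2b$, so (4) gives (a).

Every $a\in C_t(s)$ satisfies $Q_t(s,a)\ge Z_t(s)-\theta_t-4b$. By (5),

$$JV^{\sigma'_{t+1}}(s,a)\ge Z_t(s)-D_t-c_t/q_t\qquad(a\in C_t(s)).\tag{7}$$

Averaging (7) and (a) with weights $q_t$ and $1-q_t$ gives (b).

If $Z_t(s)\ge U_t(s)+\theta_t$, then (b) implies (c) at $s$. Otherwise, choose $a^\star$ with $JU_{t+1}(s,a^\star)=U_t(s)$. Lemma A.1 gives $Q_t(s,a^\star)\ge U_t(s)>Z_t(s)-\theta_t$, so $a^\star\in C_t(s)$. By (6),

$$JV^{\sigma'_{t+1}}(s,a^\star)\ge U_t(s)-D_t-c_t/q_t+\theta_{t+1}.$$

The policy $\sigma'_t$ explores and chooses $a^\star$ with probability at least $q_t/A$. For its other choices, use (7), (a) and $Z_t\ge U_t$. We obtain

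$$V^{\sigma'_t}(s)\ge U_t(s)-D_t-c_t+q_t\theta_{t+1}/A.$$

This is (c), since $q_t\theta_{t+1}/A=\theta_t$.

To conclude, let $p_t=q_0\cdots q_t=h^{-(t+1)}A^{-t(t+1)/2}$. Then $p_t\theta_t=2bh$ and $\sum_{t<n}p_t\le1$. Therefore

$$c_0+2bn=\sum_{t<n}p_t(\theta_t+2b)+2bn\le2b(hn+1+n)=2bh^2=\theta_0 .$$

The lemma follows from (c) at $t=0$. ∎

### A.2 Proof of Theorem 4.1

Let $V_k$ be the value of $\sigma_0$ after $k$ rounds. The hypothesis of Lemma A.2 holds initially with $\Delta=H$. By induction,

$$V_k\ge\mathcal T^nV_{k-1}-\theta_n-\gamma^{nk}H.$$

Since $\mathcal T^n$ is a $\gamma^n$-contraction,

$$\|V^\star-V_k\|_\infty\le(k+1)\gamma^{nk}H+\frac{\theta_n}{1-\gamma^n}.$$

The first claim follows from $\theta_n=2bh^{h+1}A^{\binom h2}$ and $1-\gamma^h\le2(1-\gamma^n)$.

Let $\Sigma$ be the set of policies queried in the first $k+2$ rounds, and put $\bar Q=\max_{\sigma\in\Sigma}Q_h^\sigma$. For each $\sigma\in\Sigma$, the value $V^\sigma$ is at most a convex combination of vectors $\mathcal TV^{\tau}$ with $\tau\in\Sigma$. For indices $t<n$ this is (3). A policy of index $n$ is either $\pi_0$ or the preceding round's $\sigma_0$, so (3) covers it too.

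Convexity now gives $\bar Q\le JM\bar Q$. The set $\Sigma$ contains the policy with value $V_k$, so $M\bar Q\ge\mathcal T^hV_k$. Lemma 3.1 gives the second claim. ∎

## B Proofs for Section 5: The Lower Bound

### B.1 Reduction to Blind Controllers

A *template* is a deterministic MDP with state set $X$, successor map $f$ and rewards in $[0,1]$. It comes with a partition of $X$ into *classes* and, for each class, a partition of $\mathcal A$ into *groups*.

A *blind controller* observes only the classes of the visited states. Using its history and private randomness, it chooses a group. An action is then drawn uniformly from that group and is not revealed. A *blind value* is the vector $v\in\mathbb R^X$ of expected returns of such a controller.

**Lemma B.1.** *Suppose a template has a state $x^\circ$ and a table $Q^\circ$, depending only on class and group, such that every blind value $v$ satisfies*
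$$\|J\mathcal T^{h-1}v-Q^\circ\|_\infty\le b_0<b,\qquad V^\star(x^\circ)-v(x^\circ)\ge L.$$
*Let $0<\epsilon\le b-b_0$ and $N\ge2H^3/\epsilon$. For every algorithm making at most $K$ queries, there are an MDP with $N|X|$ states and a $b$-critic for which the error is at least $L-\epsilon$ with probability at least*
$$1-2|X|(K+1)\exp\big(-N\epsilon^2/(2H^4)\big).$$
*In particular, $\mathcal E_h\ge L$, and beating $L$ by a fixed margin takes $e^{\Omega(N)}$ queries.*

*Proof.* A *relabeling* $g$ consists of a class-preserving permutation $y\mapsto g(y)$ of $X$ and, for each $y$, a group-preserving permutation $g^y$ of $\mathcal A$. Draw $g_1,\dots,g_N$ independently and uniformly.

Define an MDP on $\{1,\dots,N\}\times X$. The pair $((i,y),a)$ *represents* $(x,a')=(g_i(y),g_i^y(a))$. It pays $r(x,a')$ and moves to $(j,g_j^{-1}(f(x,a')))$, where $j$ is uniform. For a policy $\sigma$, put

$$v_g^\sigma(x)=\frac1N\sum_jV^\sigma(j,g_j^{-1}(x)).$$

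A Bellman backup in this MDP averages over copies and then applies the template's backup. Thus $Q_h^\sigma$ at any pair equals $J\mathcal T^{h-1}v_g^\sigma$ at the represented pair. Optimal values also equal those of the represented states.

Fix $\sigma$ independently of the relabelings. Consider the modified process that draws a fresh relabeling at every step. The observed state label is then uniform in its class, and the executed action is independently uniform in its group. A blind controller can simulate this process. Call its value $v^\sigma$.

The two processes can be coupled until a copy index repeats. This happens by time $t$ with probability at most $\binom{t+1}2/N$. Hence

$$|\mathbb Ev_g^\sigma(x)-v^\sigma(x)|\le\frac1N\sum_{t\ge0}\gamma^t\binom{t+1}2\le\frac{H^3}N\le\frac\epsilon2 .$$

Changing one $g_i$ affects a trajectory only once it visits copy $i$. It therefore changes $v_g^\sigma(x)$ by at most $\sum_t\gamma^t(t+1)/N=H^2/N$. For a function of $N$ independent variables with differences at most $c$, McDiarmid's inequality [13] bounds the probability of a deviation $u$ from the mean by $2e^{-2u^2/(Nc^2)}$. Consequently,

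$$\Pr\big(\|v_g^\sigma-v^\sigma\|_\infty>\epsilon\big)\le2|X|\exp\big(-N\epsilon^2/(2H^4)\big).\tag{8}$$

Fix the algorithm's randomness and answer every query with the table $((i,y),a)\mapsto Q^\circ(y,a)$. The queries and the output are at most $K+1$ policies, none depending on the relabelings. By (8), all satisfy $\|v_g^\sigma-v^\sigma\|_\infty\le\epsilon$ with the stated probability.

On this event, every answer has error at most $b_0+\epsilon\le b$. The output loses at least $L-\epsilon$ on average over the copies of $x^\circ$. Define the critic to return $Q^\circ$ whenever that answer is valid, and the exact table otherwise. Averaging over the algorithm's randomness and fixing suitable relabelings completes the proof. ∎

### B.2 Proof of Theorem 5.1(i)

Take one state and one group. One action pays $\beta<2b$ and the others pay zero. Every blind value equals $\beta H/A$. The table $J\mathcal T^{h-1}v$ is therefore fixed, and its entries lie in an interval of length $\beta$. Apply Lemma B.1 with $b_0=\beta/2$ and $L=\beta(1-1/A)H$, and let $\beta\uparrow2b$. ∎

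### B.3 Proof of Theorem 5.1(ii)

Let $n=h-1$ and $0<\beta<2b$. Define

$$m=\frac{\beta(1-2/B)}{1-\gamma+2B^{-\binom h2}},\qquad m'=(1-2/B)m,\qquad R=\gamma^nm'-m/B.$$

It suffices to prove $\mathcal E_h\ge(1-3/B)m/(1-\gamma^h)$ and let $\beta\uparrow2b$.

If $R<0$, then $1-3/B<(1-2/B)(1-\gamma^n)\le1-\gamma^h$. The required bound is then at most $m\le\beta(1-1/A)H$, so part (i) applies. Assume from now on that $R\ge0$.

The stakes are $w_n=2m$ and $w_t=B^{-(t+1)}w_{t+1}$ for $0\le t<n$. They satisfy

$$\beta(1-2/B)=(1-\gamma)m+w_0,\qquad w_t\le2mB^{t-n}.\tag{9}$$

**The lock.** There are live states $\ell_1,\dots,\ell_n$, dead states $d_1,\dots,d_n$, and a sink $z$. The classes are $\{\ell_t,d_t\}$ for $1\le t<n$, and the singletons $\{d_n\},\{\ell_n\},\{z\}$. The groups are *restart* and *raise*, each of size at least $B$. The table gives the successor and a provisional reward $\tilde r$. A *key* is a single action of its group.

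| State | Restart | Raise |
|---|---|---|
| $d_t,\ t<n$ | key: $(\ell_1,0)$; others: $(d_1,-\beta)$ | $(d_{t+1},-w_t-\beta)$ |
| $\ell_t,\ t<n$ | $(d_1,w_t-\beta)$ | key: $(\ell_{t+1},0)$; others: $(d_{t+1},-\beta)$ |
| $d_n$ | key: $(\ell_1,0)$; others: $(d_1,-\beta)$ | $(d_n,-\beta)$ |
| $\ell_n$ | $(d_1,R)$ | $(z,0)$ |
| $z$ | $(z,0)$ | $(z,0)$ |

Let $x^\circ$ be the state whose key leads to $\ell_n$. It is $\ell_{n-1}$ if $n\ge2$, and $d_1$ if $n=1$. At $x^\circ$, replace one other action in that key's group by a second key with outcome $(z,0)$.

Steps 1–3 use the rewards $\tilde r$.

**Step 1: blind values are low.** Fix the initial state. The controller's posterior is either concentrated on one of $d_n,\ell_n,z$, or is a pair $(t,p)$ with $t<n$, where $p$ is the probability of $\ell_t$. For $1\le t\le n$, define

$$\psi_t(p)=\begin{cases}pw_t,&p\le B^{-t},\\ 2mB^{t-n}p,&p>B^{-t}.\end{cases}$$

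By (9), $\psi_t$ is nondecreasing and $\psi_t(p)\ge pw_t$. Put

$$\Psi(t,p)=-m+\psi_t(p),\qquad\Psi(d_n)=-m,\qquad\Psi(\ell_n)=\Psi(z)=0.$$

If a move to stage $t$ reaches $\ell_t$ with probability at most $p$, the expected next value of $\Psi$ is at most $-m+\psi_t(p)$. For $t=n$, this holds because $z$ and $\ell_n$ are equally likely and $\psi_n(p)=2mp$.

We check that $\mathbb E[\tilde r+\gamma\Psi(\text{next})]\le\Psi(\text{current})$ for both groups. Outside $\{\ell_n,z\}$, the penalty $\beta$ is paid with probability at least $1-2/B$.

- *Restart from $(t,p)$, or from $d_n$ with $p=0$.* Since $\psi_1(1/B)=w_0$, (9) bounds the expectation by
$$pw_t-\beta(1-2/B)+\gamma(-m+w_0)\le-m+pw_t\le-m+\psi_t(p).$$
- *Raise from $(t,p)$.* By (9), the expectation is at most
$$-m-(1-p)w_t+\psi_{t+1}(p/B).$$
If $p\le B^{-t}$, the last term is at most $w_t$. Otherwise it equals $\psi_t(p)$. In both cases the expression is at most $\Psi(t,p)$.
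- *Remaining moves.* Raising at $d_n$ gives $-\beta-\gamma m\le-m$. Restarting at $\ell_n$ gives $R-\gamma m\le0$. The other moves give zero.

Iterating this inequality bounds every blind value by $\Psi$ at the initial state. Thus

$$v\le0,\qquad v(z)=0,\qquad v(x)\le-m'\quad\text{for }x\notin\{\ell_n,z\}.\tag{10}$$

**Step 2: $\mathcal T^nv=0$ for every blind value.** The number $\mathcal T^nv(x)$ is the best return of an $n$-step path from $x$ with terminal value $v$. Every state has a zero-reward path to $z$ of length at most $n$. Hence $\mathcal T^nv\ge0$.

A path with no positive reward has nonpositive return by (10). Every positive reward leads to $d_1$, from which $\ell_n$ and $z$ are $n$ steps away. After its first positive reward, an $n$-step path therefore avoids both states. It collects $R$ at most once, and its terminal contribution is at most $-\gamma^nm'$.

Other positive rewards exist only if $n\ge2$. Their total is at most $nw_{n-1}=2nmB^{-n}\le m/B$, since $B\ge4$. The return is thus at most $R+m/B-\gamma^nm'=0$.

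**Step 3: the optimal value is high.** From $x^\circ$, take the key to $\ell_n$, restart, and follow the keys back to $x^\circ$. This cycle has length $h$ and pays $R$ at its second step. By (10),

$$V^\star(x^\circ)-v(x^\circ)\ge\frac{\gamma R}{1-\gamma^h}+m'=\frac{m'-\gamma m/B}{1-\gamma^h}\ge\frac{(1-3/B)m}{1-\gamma^h}.$$

**Step 4: concealing the live states.** Put $\Phi(\ell_t)=H/2-w_t$ for $1\le t<n$, and $\Phi=H/2$ elsewhere. Use the rewards

$$r(x,a)=\tilde r(x,a)+\Phi(x)-\gamma\Phi(f(x,a)).$$

We have $R\le m\le\beta H$, and $w_t\le m/8$ for $1\le t<n$. Therefore $|r-1/2|\le\frac54\beta H\le1/2$.

This change adds $\Phi$ to every value function, so it preserves the gap in Step 3. By Step 2, every blind value now has the lookahead table $\tilde r(x,a)+\Phi(x)$.

Subtract $H/2$ from this table. On the class $\{\ell_t,d_t\}$, the restart entries lie in $[-\beta,0]$ and the raise entries lie in $[-w_t-\beta,-w_t]$. On singleton classes, the entries of each group also lie in an interval of length $\beta$. Let $Q^\circ$ consist of the interval midpoints plus $H/2$, and apply Lemma B.1 with $b_0=\beta/2$. ∎

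### B.4 Proof of Theorem 5.1(iii)

Duplicating an action shows that $\mathcal E_h$ is nondecreasing in $A$, so let $A=2$. If $h<8$ or $\gamma^h<0.9$, part (i) suffices. Otherwise, write $h=4k+j$ with $0\le j\le3$.

Use the lock of Section B.3 with 16 actions and

$$n=k-1,\qquad B=8,\qquad\beta=b,\qquad m=\frac{3b/4}{1-\gamma^7+2\cdot8^{-\binom k2}},\qquad R=m/8.$$

**Binary encoding.** Encode each action by four bits, with the first bit giving its group. Let the two keys at $x^\circ$ differ in their second bit. At each lock state $x\ne z$, the bits are played one at a time, through intermediate states $(x,u)$ that record the prefix $u$. After a restart from a live state, insert $j$ zero-reward idle states before $d_1$.

For a nonempty prefix $u$, let $\rho(x,u)$ be the largest $\tilde r(x,a)$ among actions extending $u$. Set $\rho(x,\varnothing)=0$. Extending $u$ by one bit to $u'$ pays

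$$\gamma^{-|u|}\big(\rho(x,u')-\rho(x,u)\big).$$

The discounted reward of a complete word is then $\tilde r(x,a)$. After the first bit, all rewards lie in $[-\beta\gamma^{-3},0]$, and a zero-reward completion always exists.

Lock states keep their classes, with the two actions in separate groups. The class of $(x,u)$ records the class of $x$, the first bit, and $|u|$. Idle states are singleton classes. At intermediate and idle states, both actions form one group.

**Blind values.** A blind controller still plays a uniform word from its chosen group. Step 1 applies with $\gamma^7$ in place of $\gamma$, because each lock transition lasts at most seven steps, $\Psi\le0$, and $R\le\gamma^7m$. The idle states may reveal whether the abandoned attempt was live. This does not affect the restart bound, since the new attempt is live with probability at most $1/B$ in either case. Thus $v\le0$ everywhere, and $v\le-3m/4$ at lock states other than $\ell_n,z$.

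**Lookahead values.** Every state has a zero-reward path to $z$ of length at most $3+j+4n=h-1$. Positive rewards occur only on the first bit of a restart from a live state. After that bit, $\ell_n$ and $z$ are exactly $h-1$ steps away.

Consider an $(h-1)$-step path containing a positive reward. From its endpoint, a blind controller is at a lock state within six steps, without collecting a positive reward. With probability at least $1/2$, that lock state is outside $\{\ell_n,z\}$. The endpoint therefore has value at most $-\frac38\gamma^6m$.

The path collects $R$ at most once and contains at most $n+2$ first bits. Its other positive rewards exist only for $n\ge2$ and total at most $2(n+2)8^{-n}m\le m/8$. Since $\gamma^{h+5}\ge\gamma^{2h}\ge0.81$, its return is at most

$$\frac m4-\frac38\gamma^{h+5}m<0.$$

Paths without positive rewards have nonpositive return, so $\mathcal T^{h-1}v=0$.

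**Conclusion.** Apply Step 4, with $\Phi=H/2$ on the new states. The rewards lie in $[0,1]$, and we may take $b_0=\beta\gamma^{-3}/2<b$. The cycle collecting $R$ has length $h$, so

$$V^\star(\ell_n)-v(\ell_n)\ge\frac{m}{8(1-\gamma^h)}.$$

Since $m\ge\frac b{12}\min\{H,8^{\binom k2}\}$, Lemma B.1 at the state $\ell_n$ proves the claim. ∎

In all three parts, the exponential query bound follows from Lemma B.1.

## C Proof of Theorem 6.1

**(a)** The upper bound follows from (1), (2) and Theorem 4.1, with constant $4h^{h+1}$. If $h=1$ or $A<8$, Theorem 5.1(i) gives the lower bound with constant $7^{-\binom h2}$. Otherwise, Theorem 5.1(ii) gives

$$\mathcal E_h\ge\frac{b}{24(1-\gamma^h)}\min\big\{H,B^{\binom h2}\big\},$$

and $B\ge A/3$.

**(b)** For $h=1$, combine (2) with Theorem 5.1(i). For $h\ge2$, combine (1) with Theorem 5.1(ii).

**(c)** Let $h_0$ be the least depth with $8^{\binom{\lfloor h_0/4\rfloor}2}\ge H$. Then $h_0=\Theta(\sqrt{\log H})$. Since $1-\gamma^{h_0}\le h_0/H$, Theorem 5.1(iii) gives

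$$\mathcal E_{h_0}\ge \frac{bH^2}{96h_0}.$$

For a sufficiently small $c=c(A)>0$ and large $H$, (2) and Theorem 4.1 give $\mathcal E_h\le bH^{3/2}$ whenever $h\le c\sqrt{\log H}$. For every $h$, (1) and $\gamma^h\le(1+h/H)^{-1}$ give

$$\mathcal E_h\le2bH(1+H/h).$$

These three bounds determine the order of the maximum and of every depth attaining it. ∎
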